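# On the Range of the Number of Solutions to the Complementarity Problem and Nearly Uniform Coverings by Complementary Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how little the number of solutions to

$$w=Mz+q,\qquad w\ge 0,\quad z\ge 0,\quad w^Tz=0$$

can vary with $q$. Suppose that the principal subdeterminants of $M$ are nonzero, and let $a$ and $b$ be the least and the greatest number of solutions over all nondegenerate $q$. Murty proved that $b-a$ is even, and that $a=b$ forces $a=1$. We show that, when the order of $M$ is not prescribed, there is no other restriction on the pair $a\le b$. In particular, for every $a\ge2$ there is a nonempty open set of matrices of order $a(a+1)/2$ for which every nondegenerate $q$ has exactly $a$ or $a+2$ solutions. No matrix of order less than $a+1$ with nonzero principal subdeterminants behaves in this way. For matrices whose square submatrices are all nonsingular, the possible sets of solution counts are precisely $\{1\}$ and the progressions $\{a,a+2,\dots,b\}$ with $0\le a<b$.

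Thus complementary cones, which cannot cover space uniformly more than once, can cover it any number of times with an excess of at most two layers. In the construction, the cones correspond to the outcomes of a round-robin tournament, and the orientation of a cone depends on whether some player is unbeaten.

## 1. INTRODUCTION

**1.1.** Given a real $n\times n$ matrix $M$ and a vector $q\in R^n$, the complementarity problem of order $n$ asks for $w,z\in R^n$ such that

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

For nondegenerate $q$, the number of solutions equals the number of complementary cones containing $q$. Let $\Sigma(M)$ be the set of values that this number takes. Definitions are collected in Section 2.

**1.2.** It is classical that $\Sigma(M)=\{1\}$ when $M$ is a P-matrix [8, 7]. Murty [7, Theorems 6.2 and 7.10] found two restrictions on $\Sigma(M)$ for a nondegenerate matrix: its elements have the same parity, and it cannot consist of a single number other than 1. He also showed [7, 8.17] that the cones of

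$$\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix} \tag{2}$$

cover space at least twice.

A multiple covering by complementary cones is therefore possible, but it is always uneven. *Must it become more uneven as its multiplicity grows?* For example, if every nondegenerate $q$ has at least 100 solutions, Murty's theorems give a $q$ with at least 102. Must there be one with many more?

**1.3.** Kojima and Saigal [5] showed that a matrix with all principal subdeterminants negative has $\Sigma(M)=\{0,2\}$ or $\{1,3\}$. Stone [10] studied matrices for which the count is constant on the interior of the set of solvable $q$. Howe and Stone [4], Morris [6] and Stewart [9] constructed matrices of large topological degree, which have many solutions for every nondegenerate $q$. The degree, however, bounds the count only from below. Direct sums of $r$ copies of (2), for instance, have $2^r$ solutions for some $q$ and $4^r$ for others. We know of no earlier example with $\Sigma(M)=\{a,a+2\}$ and $a\ge3$.

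**1.4.** The answer to the question in 1.2 is no. Section 3 constructs matrices with $\Sigma(M)=\{a,a+2\}$ for every $a\ge 2$. Section 4 determines all possible pairs of extreme values for nondegenerate matrices, and all possible sets $\Sigma(M)$ for matrices in general position. Section 5 shows that the order of such examples must grow with $a$. The least possible order is not determined.

## 2. NOTATION AND PRELIMINARIES

**2.1.** For $S\subset\{1,\dots,n\}$, $M_S$ is the corresponding principal submatrix, with $\det M_\emptyset=1$. The matrix $M$ is *nondegenerate* if every $\det M_S$ is nonzero. It is *in general position* if all its square submatrices are nonsingular, that is, if any $n$ columns of $(I,-M)$ are independent. Matrices in general position are dense. We write $M_{\cdot j}$ for the $j$th column of $M$, and $t^+=\max(t,0)$, taken componentwise for vectors.

**2.2.** Let

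$$\Gamma_S=\{(w;z)\ge0:\ w_i=0\text{ for }i\in S,\quad z_i=0\text{ for }i\notin S\}.$$

The image of $\Gamma_S$ under $(w;z)\mapsto w-Mz$ is a *complementary cone*. A solution of (1) *belongs to* $S$ if it lies in $\Gamma_S$. It is *strict* if $w+z>0$, and it then belongs to only one $S$.

A vector $q$ is *nondegenerate* if it lies in no subspace spanned by $n-1$ columns of $(I,-M)$. It is *regular* if all its solutions, if any, are strict. Nondegenerate vectors are regular and are dense in $R^n$. We write $N(M,q)$ for the number of solutions, so that

$$\Sigma(M)=\{N(M,q):q\text{ nondegenerate}\}.$$

**2.3.** Let $M$ be nondegenerate. For each $S$, the equation $w=Mz+q$ determines the $n$ variables that $\Gamma_S$ does not require to vanish, once the others are set to zero. These *basic variables* depend continuously on $(M,q)$. A strict solution therefore persists under small changes of $M$ and $q$.

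If $q$ is regular, then for each $S$ either all the basic variables are positive or one is negative. Hence the family of sets $S$ that give solutions is constant near $(M,q)$. In particular, $N(M,q)\in\Sigma(M')$ for every $M'$ sufficiently near $M$, including $M$ itself.

**2.4.** We use the following standard fact [4; 2, Chapter 6]. *If $M$ is nondegenerate, then the sum of $\operatorname{sgn}\det M_S$ over the solutions of (1), where $S$ is the set to which the solution belongs, is the same for all regular $q$.* This sum is the *degree* of $M$.

Every element of $\Sigma(M)$ has the parity of the degree and is at least its absolute value. By 2.3, the degree is unchanged by small changes of $M$.

**2.5.** Call two sets $S,S'$, possibly equal, *exclusive* for $M$ if no $q$ has two distinct solutions of which one belongs to $S$ and the other to $S'$. This says that the closed polyhedral cone $\Gamma_S-\Gamma_{S'}$ meets the subspace $\{(w;z):w=Mz\}$ only at the origin. The unit vectors of that cone form a compact set, so exclusiveness is an open condition on $M$.

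Suppose that the $2^n$ sets are divided into $b$ classes, and that any two sets in the same class are exclusive for $M$. Then $N(M',q)\le b$ for all $M'$ near $M$ and all $q\in R^n$.

**2.6.** We shall describe matrices through piecewise linear equations, a familiar device (see Eaves and Lemke [3]). Let $A$ be a nonsingular $k\times k$ matrix, and let $U$ and $L$ have sizes $k\times n$ and $n\times k$. Consider

$$As+U(Ls-\beta)^+=y,\qquad s\in R^k. \tag{3}$$

Put

$$M=I+LA^{-1}U,\qquad q=\beta-LA^{-1}y. \tag{4}$$

The formulas

$$z=(Ls-\beta)^+,\qquad w=z-(Ls-\beta),\qquad s=A^{-1}(y-Uz)$$

give a one-to-one correspondence between the solutions of (3) and those of (1). Every $q$ arises from some $\beta$ and $y$.

A solution $s$ belongs to $S$ when the components of $Ls-\beta$ are nonnegative on $S$ and nonpositive elsewhere. It is strict when none of them vanishes. For this sign pattern, the linear part of (3) is

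$$J_S=A+\sum_{e\in S}U_{\cdot e}L_{e\cdot},$$

where $L_{e\cdot}$ is row $e$ of $L$. The identity $\det(I+XY)=\det(I+YX)$ gives

$$\det M_S=\det J_S/\det A. \tag{5}$$

We call $\operatorname{sgn}\det J_S$ the *sign* of a strict solution belonging to $S$. When $M$ is nondegenerate, the sum of these signs is the same for all regular $q$, and it equals the degree up to sign.

## 3. ON PROBLEMS WITH A NEARLY CONSTANT NUMBER OF SOLUTIONS

**3.1.** We first show that the smallest variation permitted by Murty's theorems occurs at every multiplicity.

**3.2. THEOREM.** *For every integer $a\ge2$ there is a nonempty open set of nondegenerate matrices $M$ of order $a(a+1)/2$ such that*

$$\Sigma(M)=\{a,a+2\}$$

*and $N(M,q)\le a+2$ for all $q$, degenerate or not.*

*Proof.*

**3.3.** *The construction.* Let $k=a+1$, and call $1,\dots,k$ *players*. For $i<j$ define

$$\mu_{ij}(s)=\mu_{ji}(s)=\min(s_i,\ s_j+\beta_{ij})=s_i-(s_i-s_j-\beta_{ij})^+ .$$

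Consider the equations

$$F_i(s):=\sum_{j\ne i}\mu_{ij}(s)+g_i(s_i)=y_i,\qquad i=1,\dots,k. \tag{6}$$

For this theorem we take $g_i(t)=-\varepsilon t$, where $0<\varepsilon<\frac12$. For later use, Paragraphs 3.5 and 3.6 allow any continuous piecewise linear functions $g_i$, with finitely many pieces, whose slopes have absolute value less than $\frac12$.

With $g_i(t)=-\varepsilon t$, the system (6) has the form (3), with one index for each pair $i<j$. Thus $n=k(k-1)/2$. The row of $L$ for this pair is $(I_{\cdot i}-I_{\cdot j})^T$, and the column of $U$ is $-(I_{\cdot i}+I_{\cdot j})$. The matrix $A$ is lower triangular, with diagonal entries $k-i-\varepsilon$ and ones below the diagonal, so it is nonsingular. Define $M$ by (4).

A set $S$ of pairs specifies a *tournament* $T$: for $i<j$, player $i$ beats $j$ if $\{i,j\}\in S$, and loses to $j$ otherwise. We say that a point $s$ is *consistent* with $T$ if each minimum $\mu_{ij}(s)$ is attained by the term of the loser. A solution belongs to $S$ exactly when it is consistent with $T$.

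A *champion* is a player who loses no game. A tournament has at most one champion.

**3.4.** *The signs of the determinants.* Fix a tournament. Let $\ell(i,j)$ be the loser of the game between $i$ and $j$, and let $\lambda_i$ be the number of games that $i$ loses. For numbers $\gamma_i$ with $0<|\gamma_i|<\frac12$, define $J$ by

$$(Jx)_i=\sum_{j\ne i}x_{\ell(i,j)}+\gamma_ix_i .$$

We claim that

$$\operatorname{sgn}\det J=\begin{cases}+1&\text{if there is no champion,}\\ \operatorname{sgn}\gamma_i&\text{if } i \text{ is the champion.}\end{cases} \tag{7}$$

As is usual with tournament matrices (compare [1]), we pass to the quadratic form. Since $(x_i+x_j)x_{\ell(i,j)}=x_{\ell(i,j)}^2+x_ix_j$,

$$x^TJx=\sum_i\left(\lambda_i+\gamma_i-\tfrac12\right)x_i^2+\tfrac12\Big(\sum_ix_i\Big)^2 .$$

If there is no champion, every $\lambda_i\ge1$. The form is then positive definite, so $\det J>0$.

If $i$ is the champion, column $i$ of $J$ is $\gamma_iI_{\cdot i}$. The form is positive definite on the subspace $x_i=0$, so deleting row and column $i$ leaves a positive determinant. This proves (7).

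The matrices $J_S$ of our construction have this form with all $\gamma_i=-\varepsilon$. By (5), $M$ is nondegenerate. A strict solution has negative sign if its tournament has a champion, and positive sign otherwise.

**3.5.** *A monotonicity property.* Let $s\ne s'$ be points consistent with tournaments $T$ and $T'$, for the same $\beta$, and put $\delta=s-s'$. Suppose that

- no player with $\delta_i>0$ is a champion of $T$, and
- no player with $\delta_i<0$ is a champion of $T'$.

We show that

$$\delta^T\big(F(s)-F(s')\big)>0. \tag{8}$$

This does not follow directly from 3.4, because the segment from $s'$ to $s$ may pass through tournaments that have a champion.

Put $\Delta_{ij}=\mu_{ij}(s)-\mu_{ij}(s')$. From the definition of a minimum,

$$\Delta_{ij}\ge\delta_i\ \text{ if } i \text{ loses to } j \text{ in } T,\qquad \Delta_{ij}\le\delta_i\ \text{ if } i \text{ loses to } j \text{ in } T'. \tag{9}$$

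In particular, $\Delta_{ij}$ lies between $\delta_i$ and $\delta_j$. Choose $\theta_{ij},\theta_{ji}\ge0$ with

$$\theta_{ij}+\theta_{ji}=1,\qquad \Delta_{ij}=\theta_{ij}\delta_i+\theta_{ji}\delta_j,$$

and let $\Lambda_i=\sum_{j\ne i}\theta_{ij}$. Expanding as in 3.4, we obtain

$$\sum_{i<j}(\delta_i+\delta_j)\Delta_{ij}=\sum_i\left(\Lambda_i-\tfrac12\right)\delta_i^2+\tfrac12\Big(\sum_i\delta_i\Big)^2 . \tag{10}$$

For $t>0$, let $P=\{i:\delta_i>t\}$. Each pair inside $P$ contributes 1 to $\sum_{i\in P}\Lambda_i$. If $i\in P$ loses in $T$ to a player $j\notin P$, then $\Delta_{ij}\ge\delta_i>\delta_j$, and so $\theta_{ij}=1$. Thus $\sum_{i\in P}\Lambda_i$ is at least the total number of games lost in $T$ by members of $P$. None of them is a champion, so

$$\sum_{i\in P}\Lambda_i\ge|P|. \tag{11}$$

The second inequality in (9) gives (11) in the same way for $P=\{i:\delta_i<-t\}$, with $T'$ in place of $T$. Add these two instances of (11), multiply by $2t$, and integrate over $t>0$. The result is

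$$\sum_i\Lambda_i\delta_i^2\ge\sum_i\delta_i^2 .$$

Let $\gamma<\frac12$ bound the absolute values of the slopes of the $g_i$. By (10),

$$\delta^T\big(F(s)-F(s')\big)=\sum_{i<j}(\delta_i+\delta_j)\Delta_{ij}+\sum_i\delta_i\big(g_i(s_i)-g_i(s_i')\big)\ge\left(\tfrac12-\gamma\right)\sum_i\delta_i^2>0 .$$

This proves (8).

**3.6.** *The upper bound.* For fixed $\beta$ and $y$, we obtain two facts.

(i) *At most one solution of (6) is consistent with a tournament having no champion.*

(ii) *If solutions $s,s'$ are consistent with tournaments having the same champion $i$, then $s_j=s_j'$ for all $j\ne i$, and $g_i(s_i)=g_i(s_i')$.*

The first follows at once from (8). For the second, note that raising the coordinate of a champion preserves consistency and changes none of the minima $\mu$. Raise the $i$th coordinates of $s$ and $s'$ to a common value. The two new points have equal $i$th coordinates and equal values of $F_j$ for $j\ne i$. The left side of (8) therefore vanishes for them, while the hypotheses on champions hold. So the new points coincide. Hence $s_j=s'_j$ for $j\ne i$ and all the minima agree, and the $i$th equation gives $g_i(s_i)=g_i(s_i')$.

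Now take $g_i(t)=-\varepsilon t$, so that (ii) gives $s=s'$. Divide the tournaments into $k+1$ classes, one for each champion and one for no champion. Sets in the same class are exclusive. By 2.5, every matrix near $M$ has at most $k+1=a+2$ solutions for every $q$.

**3.7.** *A right-hand side with $k-1$ solutions.* Take all $\beta_{ij}=0$ and $y_1>y_2>\dots>y_k$. Every point $s$ is now consistent with a tournament having a champion, obtained by ranking its coordinates. If $s_{\pi(1)}\le\dots\le s_{\pi(k)}$, then

$$F_{\pi(r)}(s)=\sum_{p<r}s_{\pi(p)}+(k-r-\varepsilon)s_{\pi(r)} .$$

With the convention $s_{\pi(0)}=y_{\pi(0)}=0$, the system (6) becomes

$$(k-r-\varepsilon)\big(s_{\pi(r)}-s_{\pi(r-1)}\big)=y_{\pi(r)}-y_{\pi(r-1)},\qquad r=1,\dots,k. \tag{12}$$

The coefficient on the left is positive for $r<k$ and negative for $r=k$. So the ranking $\pi$ gives a solution exactly when

$$y_{\pi(1)}<\dots<y_{\pi(k-1)}>y_{\pi(k)} .$$

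The champion $\pi(k)$ may be any player except 1, and this choice determines $\pi$. There are thus $k-1$ solutions, all strict and of negative sign.

By 2.6, for every regular $q$,

$$N(M,q)=k-1+2\,(\text{number of solutions of positive sign}). \tag{13}$$

**3.8.** *A right-hand side with $k+1$ solutions.* Since $k\ge3$, there is a tournament with no champion: let three players beat one another cyclically and beat all the others. Choose $\beta_{ij}=\pm1$ so that $s=0$ is consistent with it, and put $y=F(0)$. Then $s=0$ is a strict solution of positive sign. It persists, as a nearby solution $s^0$, when $\beta$ is moved slightly to make $q$ nondegenerate. By (13) and 3.6, there are then exactly $k+1$ solutions, one in each class.

Thus both $a$ and $a+2$ occur at regular vectors, and the degree has absolute value $a$. By 2.3 and 2.4, the same holds for all matrices near $M$. Together with the upper bound in 3.6, this proves Theorem 3.2.

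**3.9.** *Example.* The differencing used in (12) gives the entries of $M$ explicitly. If $\chi_f$ is the indicator function of the pair $f$, then for $i<j$

$$M_{\{i,j\},f}=I_{\{i,j\},f}+\sum_{r=i+1}^{j}\frac{\chi_f(r)-\chi_f(r-1)}{k-r-\varepsilon}.$$

Take $k=4$ and $\varepsilon=\frac13$, with the pairs ordered $12,13,14,23,24,34$. Then

$$10M=\begin{bmatrix}
10&-6&-6&6&6&0\\
-15&19&-6&6&-9&15\\
-15&39&-26&36&-39&15\\
-15&15&0&10&-15&15\\
-15&45&-30&30&-35&15\\
0&30&-30&30&-30&10
\end{bmatrix}.$$

For this matrix, every nondegenerate $q$ has exactly three or five solutions.

**3.10.** *Note.* Let $k=3$, order the pairs as $12,23,31$, and make a principal pivot on the last pair. The matrix becomes

$$\big((1-\varepsilon)I+C\big)\big((1-\varepsilon)I+C^{-1}\big)^{-1},$$

where $(Cx)_i=x_{i+1}$ with indices taken modulo 3. At the limiting value $\varepsilon=\frac12$, this is one third of (2). In this sense Murty's example is the case of three players.

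## 4. ON THE POSSIBLE RANGES OF THE NUMBER OF SOLUTIONS

**4.1.** By 3.6(ii), replacing $g_1$ with a zigzag creates additional solutions within a single class. This lets us raise the greatest number of solutions while keeping the least number fixed.

**4.2. THEOREM.** *Let $0\le a\le b$ be integers. There is a nondegenerate matrix $M$, of some order, with $\min\Sigma(M)=a$ and $\max\Sigma(M)=b$ if and only if either $a=b=1$ or $b-a$ is positive and even.*

*In the second case there is a nonempty open set of such matrices, each satisfying $N(M,q)\le b$ for all $q$. Their order can be taken to be*

$$\frac{a(a+1)}2+b-a-2\quad\text{if }a\ge2,\qquad\qquad b-1\quad\text{if }a\le1 .$$

*Proof.* Necessity is given by Murty's two theorems, stated in 1.2. The unit matrix gives $a=b=1$. Suppose from now on that $b-a$ is positive and even.

**4.3.** *The construction.* If $a\ge2$, put $k=a+1$ and $m=b-a-2$. If $a\le1$, put $k=1$ and $m=b-1$. Let $\varepsilon=2^{-m-2}$. In (6), keep $g_i(t)=-\varepsilon t$ for $i\ge2$, and take

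$$g_1(t)=-\varepsilon\Big[t+\sum_{l=1}^m(-2)^l(t-\alpha_l)^+\Big].$$

The system again has the form (3), with the same $A$ and $m$ further indices. The numbers $\alpha_l$ are the further components of $\beta$. The matrix $M$ given by (4) has the stated order.

A set $S$ now consists of a tournament and a set $K\subset\{1,\dots,m\}$. The matrix $J_S$ is as in 3.4, with

$$\gamma_1=-\varepsilon\Big[1+\sum_{l\in K}(-2)^l\Big].$$

Every slope of $g_1$ is also of this form. Let $h$ be the largest element of $K$, with $h=0$ if $K$ is empty. Since $2^h>1+2+\dots+2^{h-1}$,

$$0<|\gamma_1|<\tfrac12,\qquad \operatorname{sgn}\gamma_1=(-1)^{h+1}. \tag{14}$$

By (5) and (7), $M$ is nondegenerate. When $k=1$, the single player is the champion and $J_S=(\gamma_1)$.

**4.4.** *The upper bound.* Keep the classes of 3.6, but divide the class with champion 1 into $m+1$ classes according to the value of $h$.

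Suppose that two solutions $s,s'$ lie in the new class with index $h$. Then $s_1$ and $s_1'$ are at most $\alpha_l$ for every $l>h$, and they are at least $\alpha_h$ if $h\ge1$. By (14), $g_1$ is strictly monotone between them. Hence 3.6(ii) gives $s=s'$.

So sets in the same class are exclusive. If $a\ge2$, there are $k+m+1=b$ classes. If $a\le 1$, the class with no champion is absent, and there are $m+1=b$ classes. By 2.5, all matrices near $M$ have at most $b$ solutions for every $q$.

**4.5.** *The least value when $a\ge2$.* Take the $\beta_{ij}$ and $y$ of 3.7. Give all the $\alpha_l$ one common value, larger than the first coordinate of each solution found there. These $k-1$ solutions remain strict solutions of negative sign. By 3.6(ii), they are the only solutions with champions $2,\dots,k$.

Any other solution $s$ would have $s_1$ as a largest coordinate. Let $s_j$ be the largest of its remaining coordinates. Since $m$ is even, $\sum_{l=1}^m(-2)^l\ge0$, and so $g_1(t)\le-\varepsilon t$. The sums of minima in $F_1(s)$ and $F_j(s)$ are equal. Hence

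$$y_1-y_j=g_1(s_1)+\varepsilon s_j\le-\varepsilon(s_1-s_j)\le0,$$

which is false.

Thus $a=k-1$ occurs at a regular vector, the degree has absolute value $a$, and (13) remains valid.

**4.6.** *The greatest value when $a\ge2$.* Start from the system of 3.8, with the present $\varepsilon$ and with $g_1(t)=-\varepsilon t$. It has a strict solution $s^0$ with no champion and a strict solution $s^*$ with champion 1. We must have $s_1^*>s_1^0$, since otherwise (8) would apply to these two distinct solutions.

Now choose

$$s_1^*<\alpha_1<\dots<\alpha_m$$

so that the new function $g_1$ takes the value $-\varepsilon s_1^*$ inside each of its $m+1$ linear pieces. This can be done successively. The slopes alternate in sign, so we place each new breakpoint after the graph has crossed that value again.

Each of these $m+1$ points $t\ge s_1^*$ gives a strict solution $(t,s_2^*,\dots,s_k^*)$ with champion 1. By (7) and (14), $m/2$ of them have positive sign. Since $s_1^0<\alpha_1$, the point $s^0$ also remains a strict solution of positive sign.

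These solutions persist at a nearby nondegenerate $q$. By (13), that $q$ has at least

$$k-1+2(m/2+1)=b$$

solutions, and by 4.4 it has exactly $b$.

**4.7.** *The cases $a=0$ and $a=1$.* Here (6) is the single equation $g_1(s_1)=y_1$. Choosing the breakpoints successively as in 4.6 gives exactly $m+1=b$ solutions, all strict.

Next take all $\alpha_l=0$ and $y_1<0$. If $b$ is even, then $m$ is odd and $g_1\ge0$, so there is no solution. If $b$ is odd, then $g_1$ is strictly decreasing and there is exactly one solution, which is strict. In this last case the degree is $\pm1$, so every nondegenerate $q$ has a solution.

In all cases, 2.3, 2.4 and 4.4 show that the least and greatest values remain $a$ and $b$ throughout a neighborhood of $M$. This proves Theorem 4.2.

**4.8. COROLLARY.** *As $M$ ranges over the matrices in general position of all orders, the sets $\Sigma(M)$ are exactly $\{1\}$ and the progressions*

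$$\{a,a+2,\dots,b\},\qquad 0\le a<b,\quad b-a\text{ even}.$$

*Proof.* Let $M$ be in general position. The usual argument of crossing one facet at a time (compare [7, 7.5]) shows that $\Sigma(M)$ omits no value of the right parity between its extremes.

Indeed, distinct sets of $n-1$ columns of $(I,-M)$ span distinct hyperplanes. Any two nondegenerate vectors, after slight displacement, are joined by a segment that meets these hyperplanes one at a time. If a crossing point lies on the boundary of a complementary cone, it lies in the relative interior of the facet generated by the $n-1$ columns in that hyperplane. It is then on the boundary of exactly two complementary cones, namely the two sharing that facet. So the count changes by $0$ or $\pm2$.

Hence $\Sigma(M)$ has the stated form. Conversely, each open set in Theorem 4.2 contains a matrix in general position, and so does the open set of P-matrices.

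## 5. ON THE ORDER REQUIRED FOR A NEARLY UNIFORM COVERING

**5.1.** The matrices of Theorem 3.2 grow in order with $a$. We now show that at least linear growth is necessary. By contrast, the least number of solutions can be exponential in the order when no upper bound on the count is imposed [4, 9].

**5.2. THEOREM.** *Let $M$ be nondegenerate of order $n\ge2$, with $a=\min\Sigma(M)$ and $b=\max\Sigma(M)$. If $b-a\le2$, or if $M$ is in general position, then*

$$a\le1+\tfrac12(n-2)(b-a).$$

*Proof.* We use induction on $n$. For $n=2$, each of the four complementary cones has angle less than $\pi$. They cannot cover the plane twice, so $a\le1$.

**5.3.** Let $n\ge3$, and write

$$M=\begin{bmatrix}m_{11}&r^T\\ c&\bar M\end{bmatrix}.$$

Fix $p\in R^{n-1}$ nondegenerate for $\bar M$, and consider the subproblem with matrix $\bar M$ and right-hand side $p+\tau c$.

For each $S\subset\{2,\dots,n\}$, the basic variables are affine functions of $\tau$, and none of them vanishes at $\tau=0$. Hence there are a number $\tau_0>0$ and a family $\mathcal S$ such that, for every $\tau\ge\tau_0$, the solutions of the subproblem are strict and correspond exactly to the sets in $\mathcal S$.

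For any $S$, let $\zeta_S(\tau)$ be the $z$-part of its basic solution. Then

$$m_{11}\tau+r^T\zeta_S(\tau)=f_S+h_S\tau,\qquad h_S=\frac{\det M_{S\cup\{1\}}}{\det M_S}\ne0,$$

for a constant $f_S$. Let $\varphi(p)$ be the number of sets $S\in\mathcal S$ with $h_S<0$.

**5.4.** First take $q=(t;p)+\tau_0M_{\cdot1}$. The last $n-1$ rows of (1) form the subproblem with $\tau=\tau_0+z_1$. A solution of (1) therefore consists of a set $S\in\mathcal S$ and a solution of

$$w_1=h_Sz_1+(t+f_S+h_S\tau_0),\qquad w_1,z_1\ge0,\qquad w_1z_1=0 .$$

If $h_S>0$, this has one solution. If $h_S<0$, it has two for large positive $t$ and none for large negative $t$. For large $|t|$ all these solutions are strict. So $|\mathcal S|+\varphi(p)$ and $|\mathcal S|-\varphi(p)$ both lie in $\Sigma(M)$, and

$$2\varphi(p)\le b-a. \tag{15}$$

**5.5.** Next take $q=(t;p)$ with $t$ large and positive. The solutions with $z_1=0$ correspond to those of the subproblem with right-hand side $p$.

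A solution with $z_1>0$, belonging to $S\cup\{1\}$, must have $z_1=-(t+f_S)/h_S$. This number is positive only when $h_S<0$, and it then exceeds $\tau_0$. So such a solution exists exactly when $h_S<0$ and $S\in\mathcal S$. All the solutions are strict, and therefore

$$N(\bar M,p)+\varphi(p)\in\Sigma(M). \tag{16}$$

**5.6.** Under either hypothesis, $\varphi(p)$ is independent of $p$. If $M$ is in general position, then $c$ is nondegenerate for $\bar M$, and $\mathcal S$ is simply the family of sets giving solutions for the right-hand side $c$. If $b-a\le2$, then $\varphi(p)$ is 0 or 1 by (15), and its parity is fixed by (16) and 2.4.

Write $\varphi$ for this constant. By (16), $\Sigma(\bar M)+\varphi\subset\Sigma(M)$. Hence the extremes of $\Sigma(\bar M)$ differ by at most $b-a$, and $\bar M$ satisfies the hypothesis of the theorem. By induction and (15),

$$a\le\min\Sigma(\bar M)+\varphi\le1+\tfrac12(n-3)(b-a)+\tfrac12(b-a).$$

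This proves Theorem 5.2.

**5.7. COROLLARY.** *For $a\ge2$, the least order $n(a)$ of a nondegenerate matrix with $\Sigma(M)=\{a,a+2\}$ satisfies*

$$a+1\le n(a)\le\frac{a(a+1)}2 .$$

The bounds agree at $a=2$. We have not determined the rate of growth of $n(a)$.

**5.8.** *Note.* Much larger multiplicities are possible if we ask only that the ratio of the extremes tend to 1. Take the direct sum of $r=\lfloor\sqrt a\rfloor$ copies of a matrix from Theorem 3.2. Its order is at most $a^{5/2}$, and every nondegenerate $q$ has between $a^r$ and $(a+2)^r$ solutions. As $a\to\infty$, the least number of solutions grows faster than every power of the order, while the ratio of the greatest number to the least is at most $\exp(2/\sqrt a)$.

## REFERENCES

1. A. Brauer and I. C. Gentry, *Bull. Amer. Math. Soc.* **74** (1968), 1133–1135.
2. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
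3. B. C. Eaves and C. E. Lemke, *Math. Oper. Res.* **6** (1981), 475–484.
4. R. Howe and R. Stone, in *Homotopy Methods and Global Convergence* (B. C. Eaves et al., eds.), Plenum, New York, 1983, pp. 179–223.
5. M. Kojima and R. Saigal, *Math. Programming* **17** (1979), 136–139.
6. W. D. Morris, Jr., *Math. Oper. Res.* **15** (1990), 423–429.
7. K. G. Murty, *Linear Algebra and Appl.* **5** (1972), 65–108.
8. H. Samelson, R. M. Thrall, and O. Wesler, *Proc. Amer. Math. Soc.* **9** (1958), 805–807.
9. D. E. Stewart, *Bull. Austral. Math. Soc.* **45** (1992), 151–155.
10. R. E. Stone, *Math. Programming* **34** (1986), 265–291.
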